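# Tight Couplings Make Context-Aware Coordination Easier to Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-agent contextual bandit of Lin, He and An, each of $n$ agents has its own unknown Lipschitz score function, and a known utility couples the agents along a coordination graph $G$. Loose couplings make the joint maximization cheap. We ask what they do to the regret. For additive scores with independent noise and weak complementary couplings, we answer the question on every graph. With $d$-dimensional contexts and a fixed number of actions, the minimax regret after a polynomial burn-in is $\tilde\Theta(\kappa_d(G)\,T^{(d+1)/(d+2)})$, where $\kappa_d(G)$ is an explicit packing parameter. This parameter never increases when an edge is added. It equals $n$ on the empty graph and $n^{(d+1)/(d+2)}$ on the complete graph, although the score functions are unrelated. Moreover, every graph on which variable elimination takes polynomial time has the worst possible regret, up to logarithms. Our algorithm takes polynomial time on all graphs, and our lower bound holds even with full feedback.

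**Keywords:** Multi-agent contextual bandit · Coordination graph · Minimax regret · Supermodularity.

## 1 Introduction

Lin, He and An [1] study teams whose members observe contexts, act jointly and receive individual scores. The scores must be learned, while the rule that turns actions and scores into a global utility is known. Their algorithm MACUCB combines contextual zooming [2] with variable elimination. Its regret bound is a sum of single-agent bounds, and in the model below it is at least of order $nT^{(d+1)/(d+2)}$ on every coordination graph. This seems unavoidable, since there are $n$ unrelated functions to learn.

It can be avoided, and the graph determines by how much. If neighbors benefit from moving in the same direction, they cannot hesitate independently between their actions. The close decisions of a tightly coupled team therefore concern whole blocks of agents. Such a decision depends only on a sum of scores, which can be estimated more accurately, per agent, than its terms.

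Most work on graphical and network bandits treats the interactions as unknown, and its bounds grow with the size of the neighborhoods [3, 4, 5]. In bandits with feedback graphs, edges help because they reveal extra rewards; the contextual lower bound of [6] uses disjoint independent sets and is a relative of ours. Our edges reveal nothing. For contextual semi-bandits with general function classes, Qin and Zhang [7] obtain the optimal worst-case rate, but their bound sees the action set only through the number of arms and the size of an action. Without contexts, independent noise is known to help [8]. The closest work is that of Wagenmaker, Katz-Samuels and Jamieson [9], who bound non-contextual semi-bandit regret by a Gaussian width of the near-optimal actions. Their problem has no smoothing bias, and they do not express the width through a graph. To our knowledge, no earlier result determines how known couplings change the regret.

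We make three contributions. First, we give a polynomial-time algorithm whose regret is governed by a graph parameter $\kappa_d(G)$. Second, we prove a matching lower bound for every graph and every admissible coupling on it. Third, we evaluate $\kappa_d$ on natural families, and show that the gain can vanish without independence or without complementarity.

Several tools are borrowed. The stages with separate data come from Auer [10], and the comparison of widths with estimated gaps follows [9]. Undersmoothing before averaging is familiar from distributed regression [11]. Encoding optimal solutions by a partial order goes back at least to [12]. The main new step is a chaining decomposition of such an order into mutually non-adjacent blocks (Lemma 2). It uses random isolation in the manner of [13]. Fox and Pham [14] construct mutually incomparable sets for a different, extremal purpose.

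## 2 Motivation Scenario

Consider the cloudlet rental problem of [1]. Site $i$ rents $a_i$ virtual machines and earns a score that depends on its local demand. Suppose that moving users between unequally equipped sites of one region has a known cost $\lambda|a_i-a_j|$.

If each site is alone in its region, the provider faces $n$ separate problems. If all sites share a region, two nearly optimal plans cannot rank a pair of sites in opposite ways. With two rental options, the nearly optimal plans are then nested, and only sums of scores along one ordering of the sites matter.

Suppose a sum of $r$ scores is estimated by averaging $T$ evenly spread observations per site over context cells of side $h$. The bias is about $rh$ and the noise is about $\sqrt{r/(Th^d)}$. The best $h$ shrinks as $r$ grows, and gives error $r^{(d+1)/(d+2)}T^{-1/(d+2)}$. The difficulty on a general graph is that the relevant blocks have many sizes and change with the contexts.

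## 3 Problem Description

There are $n\ge2$ agents, each with actions $\{0,\dots,K-1\}$, $K\ge2$, and context space $[0,1]^d$, $d\ge1$. They are covered by groups $\mathcal C^1,\dots,\mathcal C^m$. Two agents are adjacent in $G$ if they share a group. In round $t\le T$, the learner sees contexts $x_{i,t}$, selects a joint action $\mathbf a_t$, and observes the scores $\xi_{i,t}(a_{i,t})$. The expected utility is

$$F_t(\mathbf a)=\sum_{i=1}^n\mu_i(a_i,x_{i,t})+g(\mathbf a),\qquad g(\mathbf a)=\sum_{j=1}^m g^j(\mathbf a^j),$$

where $\mathbf a^j$ is the restriction of $\mathbf a$ to $\mathcal C^j$ and the coupling $g$ is known. This is a monotone Lipschitz utility in the sense of [1]. Direct dependence on $\mathbf a$ is what makes coordination necessary: under a monotone function of the scores alone, each agent should simply maximize its own score.

Write $\Delta_t(\mathbf a)=\max F_t-F_t(\mathbf a)$ and $Reg_T=\mathbb E\sum_t\Delta_t(\mathbf a_t)$. We make three assumptions.

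**Independent Lipschitz Scores.** The contexts are arbitrary but fixed before play. The vectors $\xi_{i,t}\in[0,1]^K$ are independent over $(i,t)$, and $\mathbb E\,\xi_{i,t}(c)=\mu_i(c,x_{i,t})$. Each $\mu_i(c,\cdot)$ is 1-Lipschitz in the sup norm.

**Complementary Couplings.** With $\vee$ and $\wedge$ taken coordinatewise,

$$g(\mathbf a\vee\mathbf a')+g(\mathbf a\wedge\mathbf a')-g(\mathbf a)-g(\mathbf a')\ge0. \tag{1}$$

The left side is at least a known $J\in(0,1]$ whenever $\mathbf a$ and $\mathbf a'$ **cross**, meaning that $a_i\ge c>a_j$ and $a'_j\ge c>a'_i$ for some edge $ij$ and some $c$.

**Weak Couplings.** Changing one agent's action changes $g$ by at most $1/8$. Some such condition is needed for a lower bound, since a strong coupling could dictate the joint action.

For example, $g(\mathbf a)=-\lambda\sum_{ij\in E(G)}|a_i-a_j|$ satisfies both conditions, with $J=2\lambda$, if $0<\lambda\le1/(8Kn)$.

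A **separated family** is a collection of disjoint nonempty sets of agents, called blocks, with no edge between different blocks. A **$(b,r)$-family** is a separated family of $b$ blocks of size $r$. Let $\nu(b,r)$ be the largest number of $(b,r)$-families that pairwise share no agent. Edges between different families are allowed. Define

$$\gamma=\frac1{d+2},\qquad \kappa_d(G)=\max_{b,r\ge1}\ \nu(b,r)^{\gamma}\;b\;r^{1-\gamma}. \tag{2}$$

The choice $b=1$, $r=n$ gives $\kappa_d(G)\ge n^{1-\gamma}$. Throughout, $\Gamma=\ln(nKT)$.

## 4 Algorithms

### 4.1 Description of MACE

Multi-Agent Chained Estimation (MACE) refines an estimate of $F_t$ in stages. Each stage either finds a decision worth exploring or halves the error.

Let $U=[n]\times\{0,\dots,K\}$, and identify $\mathbf a$ with the vector $y_{\mathbf a}(i,c)=\mathbb 1\{a_i\ge c\}$. An **arm** is a pair $e=(i,c)$ with $c<K$. Put $e^+=(i,c+1)$ and $q_e(y)=y(e)-y(e^+)$.

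A nonempty set $\mathcal N$ of joint actions defines a preorder on $U$: $v\succeq v'$ if $y_{\mathbf a}(v)\ge y_{\mathbf a}(v')$ for all $\mathbf a\in\mathcal N$. Let

$$P(\mathcal N)=\{y\in[0,1]^U:\ y(i,0)=1,\ y(i,K)=0,\ y(v)\ge y(v')\text{ whenever }v\succeq v'\}.$$

To **round** $y\in P(\mathcal N)$, draw $\tau$ uniformly from $(0,1]$ and take the joint action with vector $\mathbb 1\{y\ge\tau\}$. This vector lies in $P(\mathcal N)$ and has mean $y$, so arm $e$ is played with probability $q_e(y)$.

We extend functions of joint actions to $y$ by averaging over the rounding. Thus

$$F_t(y)=g(y)+\sum_e\mu_eq_e(y),\qquad \mu_{(i,c)}=\mu_i(c,x_{i,t}).$$

By (1), the extension of $g$ is concave. Sorting $y$ gives a supergradient whose entries are one-agent increments of $g$ [15, 16].

There are $S=\lceil\log_2(nT)\rceil$ stages. Stage $s$ keeps a set $\Psi_s$ of past rounds, initially empty, and has accuracy $\varepsilon_s=n2^{1-s}>1/T$. It is **coarse** if $\varepsilon_s\ge J/4$ and **fine** otherwise. The subroutine CHAIN returns two linear functions of $y$: an estimate $f$ of $\sum_e\mu_eq_e$ and a width $w$.

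> **Algorithm 1: MACE, round $t$**
>
> 1. Set $P\leftarrow P(\text{all joint actions})$ and $\hat F\leftarrow g$.
> 2. For $s=1,\dots,S$:
>    - Set $\hat\Delta\leftarrow\max_P\hat F-\hat F$.
>    - If $s$ is the first fine stage, set $P\leftarrow P(\{\mathbf a:\hat\Delta(\mathbf a)\le2\varepsilon_s\})$.
>    - Let $p$ maximize $\hat F$ over $P$. For $j=1,\dots,M$:
>      - Compute $(f_j,w_j)\leftarrow\mathrm{CHAIN}(p,P,\Psi_s)$.
>      - If $10w_j(p)>\hat\Delta(p)+2\varepsilon_s$, play the rounding of $p$, add $t$ to $\Psi_s$, and end the round.
>      - Otherwise update $p$ by a supergradient step for $10w_j-\hat\Delta$, projected onto $P$.
>    - Set $\hat F\leftarrow g+\frac1M\sum_jf_j$.
> 3. Play a joint action that maximizes $\hat F$ over $P$.

The inner loop is online gradient ascent [17]. For $M$ concave functions with supergradient norms at most $\rho$, on a convex set of diameter at most $D$, step size $D/(\rho\sqrt M)$ gives average regret at most $D\rho/\sqrt M$. Here $D=\sqrt{nK}$, and the construction below gives $\rho=O(nK\log n)$. We take $M=\lceil(D\rho T)^2\rceil$, so this average regret is at most $1/T$.

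### 4.2 Description of CHAIN

**(1) Block estimates.** Let $\mathcal H$ be the set of powers of two in $[(nT)^{-\gamma},1]$. For each $h\in\mathcal H$, partition $[0,1]^d$ into dyadic cells of side $h$. For $e=(i,c)$, let $N_e(h)$ count the rounds of $\Psi_s$ in which agent $i$ played $c$ with its context in the cell of $x_{i,t}$. Let $\bar\xi_e(h)$ be its mean score in those rounds.

Call $e$ **new** if $N_e(\min\mathcal H)=0$. Otherwise let $u_e\in[1/T,1]$ be $\max_hh^d/N_e(h)$, rounded up to a power of two. A **class** consists of all non-new arms with the same action $c$ and the same value $u_e=u$. Within a class, we identify arms with agents.

For a nonempty subset $A$ of a class, let $h_A\in\mathcal H$ be $(u/|A|)^\gamma$ rounded up to a power of two. Define

$$\hat\mu(A)=\sum_{e\in A}\bar\xi_e(h_A),\qquad \psi(A)=\min\{|A|,\ \Lambda u^\gamma|A|^{1-\gamma}\},$$

where $\Lambda=C\sqrt\Gamma$ for a large absolute constant $C$.

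For each class we now list blocks $A$, possibly with repetitions, each with two linear functions $\lambda_A$ and $\delta_A$. In a coarse stage the blocks are the singletons, with $\lambda_{\{e\}}=\delta_{\{e\}}=q_e$. A fine stage uses steps (2)–(4).

**(2) Anchors.** Let $L=\lceil\log_2n\rceil$. For $0\le\ell<L$, divide $U$ into **slabs** according to the index $\lfloor2^\ell p(v)\rfloor$. Give each $v$ an anchor $\pi_\ell v\succeq v$ in its own slab, and one of $R=O(\Gamma^2)$ colors. The level-$\ell$ **label** of $v$ is its slab index together with its color. Lemma 1 chooses anchors and colors so that

$$\text{comparable elements with the same label have the same anchor.} \tag{3}$$

At level $L$, both the anchor and the label of $v$ are $v$ itself.

**(3) Links.** If $q_e(p)>1/n$, choose $k$ with $2^{-k-1}<q_e(p)\le2^{-k}$. Then $0\le k<L$, and

$$\begin{aligned}q_e(y)={}&\sum_{\ell=k+1}^L[y(\pi_\ell e)-y(\pi_{\ell-1}e)]+[y(\pi_ke)-y(\pi_ke^+)]\\&+\sum_{\ell=k+1}^L[y(\pi_{\ell-1}e^+)-y(\pi_\ell e^+)].\end{aligned} \tag{4}$$

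Each bracket is a **link** of $e$. Links come in the three kinds displayed, with levels $\ell$, $k$ and $\ell$ respectively.

A link has the form $y(\pi_jv)-y(\pi_{j'}v')$, where $v,v'\in\{e,e^+\}$ and $v\succeq v'$. Its **type** consists of its kind, its level, the level-$j$ label of $v$, and the level-$j'$ label of $v'$. Its **majorant** is

$$[y(\pi_jv)-y(v)]+[y(v)-y(v')]+[y(\pi_{j'}v')-y(v')]. \tag{5}$$

**(4) Blocks.** A block $A$ consists of all arms in the class that have a link of a given type with a given ordered pair of anchors. Let $\lambda_A$ be this common link, and let $\delta_A$ be its majorant for any one arm of $A$. The blocks of one type form a family $\mathcal S$ of weight $\omega_{\mathcal S}=3\cdot2^{-\ell}$, where $\ell$ is the level of the type.

An arm with $q_e(p)\le1/n$ forms a singleton block with $\lambda_{\{e\}}=\delta_{\{e\}}=q_e$. It is a family by itself, of weight $q_e(p)$.

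**(5) Output.** Summing over the blocks of all classes, return

$$f=\sum_A\hat\mu(A)\lambda_A,\qquad w=\sum_A\psi(A)\delta_A+\sum_{e\text{ new}}q_e.$$

Each bracket in (5) is nonnegative on $P$. Hence, in both coarse and fine stages,

$$q_e=\sum_{A\ni e}\lambda_A\ \text{ for every non-new }e,\qquad|\lambda_A|\le\delta_A\ \text{ on }P. \tag{6}$$

## 5 Regret Analysis

Both theorems hold for every graph $G$ and every coupling satisfying the assumptions of Section 3.

**Theorem 1.** *MACE runs in expected time polynomial in $n,K,d,T$, given evaluations of $g$. For a constant $C_d$ depending only on $d$,*

$$Reg_T\le C_dK\left(\kappa_d(G)\,T^{1-\gamma}\,\Gamma^{10}+n(n/J)^{d+1}\Gamma^{d+4}\right).$$

**Theorem 2.** *Let $T\ge(4^dn)^d$. For every learner, even one that observes the scores of all actions, there are contexts and score distributions with*

$$Reg_T\ge\tfrac1{110}\,\kappa_d(G)\,T^{1-\gamma}.$$

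We first show that anchors exist and that the blocks form few separated families.

**Lemma 1.** *Anchors and colors satisfying (3) can be found in expected polynomial time.*

*Proof of Lemma 1.* Fix a slab. For $v$ in it, let $V_v$ be the set of $z\succeq v$ in the slab, so $v\in V_v$. For each rate $\beta=2^{-j}$ with $1\le j\le\lceil\log_2|U|\rceil+1$, draw $O(\log|U|)$ random subsets of the slab, keeping elements independently with probability $\beta$. Call the resulting sets $Z_1,\dots,Z_R$.

For each $v$, one rate satisfies $1/4<\beta|V_v|\le1/2$. A set drawn at this rate meets $V_v$ in exactly one element with probability at least $\beta|V_v|(1-\beta|V_v|)\ge3/16$. So, with probability at least $1/2$, every $v$ has an index $\chi$ with $|Z_\chi\cap V_v|=1$. Repeat until this happens.

Color $v$ by such an index, and take the unique element as its anchor. If $v\succeq v'$, then $V_v\subseteq V_{v'}$, so equal colors force equal anchors. □

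**Lemma 2.** *In a fine stage, every family built by CHAIN is separated. For each class and each arm $e$ in it,*

$$\sum_{\mathcal S}\omega_{\mathcal S}=O(\Gamma^5),\qquad\sum_{\mathcal S\text{ covering }e}\omega_{\mathcal S}\le18\,q_e(p).$$

*Proof of Lemma 2.* Let $s$ be the first fine stage, and let $\mathbf a,\mathbf a'$ belong to the set that defines $P$ there. Since $\hat F-g$ is linear in $y$, the left side of (1) is unchanged when $\hat F$ replaces $g$. It is therefore at most $\hat\Delta(\mathbf a)+\hat\Delta(\mathbf a')\le4\varepsilon_s<J$, so the two actions do not cross. It follows that $(i,c)$ and $(j,c)$ are comparable for every edge $ij$ and every $c$.

An agent has at most one link of each type in a class, so the blocks of a family are disjoint. Suppose two adjacent agents have links of the same type. Their corresponding elements of $U$ are comparable and have equal labels. By (3) the anchors agree, so the agents lie in the same block. Thus the family is separated.

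Each kind has at most $4\cdot2^\ell R^2$ types at level $\ell$. For the first and third kinds with $\ell<L$, the slab at level $\ell$ determines the slab at level $\ell-1$. For the second kind, the two slab indices differ by $0$ or $1$. At level $L$ there are at most $n\le2^L$ links of each kind. The total weight is therefore at most $36(L+1)R^2+1$, where the last term accounts for arms with $q_e(p)\le1/n$.

Finally, the links in (4) have total weight at most $3\cdot2^{-k}+6\sum_{\ell>k}2^{-\ell}\le18q_e(p)$. □

An element and its level-$\ell$ anchor differ by at most $2^{-\ell}$ under $p$. Evaluating (5) at $p$ thus gives

$$\delta_A(p)\le\omega_{\mathcal S}\qquad\text{for }A\in\mathcal S. \tag{7}$$

Define the **good event** to be that $|g+f-F_t|\le w$ on $P$ for every call of CHAIN.

**Lemma 3.** *The good event has probability at least $1-1/(nT)$.*

*Proof of Lemma 3.* Give each stage its own independent copy of the table of all scores, and let a round that ends at stage $s$ read from copy $s$. The stage is chosen before the scores are seen, so the law of the process is unchanged. Use separate random seeds for each round and stage.

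Condition on the seeds and on copies $1,\dots,s-1$. The tests, iterates and blocks of stage $s$ use only the estimates from earlier stages and the contexts and actions recorded in $\Psi_s$. By induction on $t$, they are now all fixed, as are $\Psi_s$ and the actions played in it. The entries of copy $s$ remain independent over $(i,t)$.

Fix a block $A$ of stage $s$, and put $z=u^\gamma|A|^{1-\gamma}$. The bias of $\hat\mu(A)$ is at most $|A|h_A\le2z$. The squared ranges of its independent summands add up to

$$\sum_{e\in A}\frac1{N_e(h_A)}\le|A|\,u\,h_A^{-d}\le z^2.$$

The error of $\hat\mu(A)$ is also always at most $|A|$. By Hoeffding's inequality, $|\hat\mu(A)-\sum_{e\in A}\mu_e|\le\psi(A)$ except with probability $2e^{-2(\Lambda-2)^2}$. The whole run has $(nKT)^{O(1)}$ blocks. A union bound and (6) finish the proof. □

If round $t$ joins some $\Psi_s$, let $p_t$ be the point that was rounded, and let $W_t$ be the value $w_j(p_t)$ that passed the test. Otherwise put $W_t=0$.

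**Lemma 4.** $Reg_T\le20\,\mathbb E\sum_tW_t+6$.

*Proof of Lemma 4.* Assume the good event and fix an optimal action $\mathbf a^*$ for round $t$. We claim that on entering stage $s$,

$$\mathbf a^*\in P,\qquad|\hat F-F_t|\le\varepsilon_s+\tfrac12\Delta_t\ \text{ on }P. \tag{8}$$

This holds for $s=1$ because $\varepsilon_1=n$. Given (8), we have $|\max_P\hat F-\max F_t|\le\varepsilon_s$, and hence

$$\tfrac12\Delta_t-2\varepsilon_s\le\hat\Delta\le\tfrac32\Delta_t+2\varepsilon_s\ \text{ on }P. \tag{9}$$

In particular $\hat\Delta(\mathbf a^*)\le2\varepsilon_s$, so shrinking $P$ retains $\mathbf a^*$.

If the round ends at this stage, the test and (9) give $\Delta_t(p_t)\le20W_t$. Otherwise all $M$ tests fail. Let $\bar w$ be the average of the $w_j$. The guarantee for gradient ascent gives, on all of $P$,

$$10\bar w\le\hat\Delta+2\varepsilon_s+1/T\le\tfrac32\Delta_t+5\varepsilon_s.$$

The new estimate has error at most $\bar w$, which proves (8) for $s+1$.

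If all stages are passed, (9) holds with $\varepsilon_{S+1}\le1/T$, and the action played has gap at most $4/T$. Since $\Delta_t\le2n$ always, failure of the good event contributes at most $2$. □

The next lemma brings in the graph parameter.

**Lemma 5.** *Let $\omega$ be a measure of total mass at most $Q$ on pairs $(\mathcal S,u)$, where $\mathcal S$ is separated and $u\ge0$. Suppose that $\int u\,\mathbb 1\{\mathcal S\text{ covers }i\}\,d\omega\le B$ for every agent $i$. Then*

$$\int u^\gamma\sum_{A\in\mathcal S}|A|^{1-\gamma}\,d\omega\le16(1+\log_2n)^2\,\kappa_d(G)\,Q^{1-\gamma}B^\gamma.$$

*Proof of Lemma 5.* For powers of two $b,r\le n$, let $E_{b,r}$ be the set of pairs in which the number of blocks with size in $[r,2r)$ lies in $[b,2b)$. Put $b'=\lceil b/2\rceil$ and $r'=\lceil r/2\rceil$. On $E_{b,r}$, these blocks contribute at most $16b'(r')^{1-\gamma}$ to the inner sum.

Let $Z$ be the union of a largest collection of disjoint $(b',r')$-families, so $|Z|=\nu(b',r')b'r'$. In a family from $E_{b,r}$, fewer than $b'$ blocks have $r'$ or more agents outside $Z$, since otherwise the collection could be enlarged. Hence at least $b-b'+1\ge b'$ blocks each have at least $r-r'+1\ge r'$ agents in $Z$.

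Summing the hypothesis over $i\in Z$ now gives $\int_{E_{b,r}}u\,d\omega\le\nu(b',r')B$. By Hölder's inequality,

$$b'(r')^{1-\gamma}\int_{E_{b,r}}u^\gamma\,d\omega\le b'(r')^{1-\gamma}Q^{1-\gamma}\big(\nu(b',r')B\big)^\gamma\le\kappa_d(G)Q^{1-\gamma}B^\gamma.$$

Sum over $b$ and $r$. □

*Proof of Theorem 1.* Fix a stage $s$. For $t\in\Psi_s$, write $W_t=W'_t+W''_t$, where $W''_t=\sum_{e\text{ new}}q_e(p_t)$. An arm is played while new at most once per smallest cell. Therefore

$$\mathbb E\sum_{t\in\Psi_s}W''_t\le nK(nT)^{d\gamma}\le K(nT)^{1-\gamma}+Kn^{d+1}. \tag{10}$$

Let $u_{e,t}$ be the value of $u_e$ in round $t$, taken to be zero if $e$ is new. Each play of $e$ increases its count in one cell at every scale. Summing harmonic series over the $h^{-d}$ cells of each scale gives

$$\mathbb E\sum_{t\in\Psi_s}q_e(p_t)u_{e,t}\le2|\mathcal H|(1+\ln T)=O(\Gamma^2). \tag{11}$$

Suppose $s$ is fine. By (7),

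$$W'_t\le\Lambda\sum_{\mathcal S}\omega_{\mathcal S}\,u_{\mathcal S}^\gamma\sum_{A\in\mathcal S}|A|^{1-\gamma},$$

where $\mathcal S$ ranges over the families in the last call of round $t$, and $u_{\mathcal S}$ is the value of its class. Fix an action $c$. Add the weights of the pairs $(\mathcal S,u_{\mathcal S})$ with action $c$ over all $t\in\Psi_s$, and take expectations. There are $O(\Gamma)$ classes per action, so Lemma 2 and (11) show that this measure satisfies Lemma 5 with $Q=O(T\Gamma^6)$ and $B=O(\Gamma^2)$. Summing over $c$,

$$\mathbb E\sum_{t\in\Psi_s}W'_t=O\big(K\kappa_d(G)T^{1-\gamma}\Gamma^9\big).$$

Suppose $s$ is coarse. The test gives $W_t>\varepsilon_s/5\ge J/20$. Either $W_t\le2W''_t$, or $W'_t>W_t/2>J/40$. In both cases

$$W_t\le2W''_t+2(40/J)^{d+1}(W'_t)^{d+2}.$$

Since $\sum_eq_e(p_t)=n$, Hölder's inequality gives

$$(W'_t)^{d+2}\le\Lambda^{d+2}n^{d+1}\sum_eq_e(p_t)u_{e,t}.$$

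By (11), the terms involving $W'_t$ have expected sum $O_d(Kn(n/J)^{d+1}\Gamma^{d+3})$.

Now add (10), sum over the $S=O(\Gamma)$ stages, use $\kappa_d(G)\ge n^{1-\gamma}$, and apply Lemma 4.

For the running time, maximizing $\hat F$ over $P$ is submodular minimization over a lattice of sets, which takes polynomial time [18]. Deciding whether $v\succeq v'$ requires one such maximization, subject to $y_{\mathbf a}(v)=0$ and $y_{\mathbf a}(v')=1$. Projection onto $P$ is a convex quadratic program, and Lemma 1 handles the anchors. The algorithm never computes $\kappa_d(G)$. □

For the lower bound, we use the standard bump construction for nonparametric bandits [19]. We cancel the coupling on each block with a core allocation of a convex game [20].

*Proof of Theorem 2.* Take $b,r$ attaining (2), and $\nu=\nu(b,r)$ disjoint $(b,r)$-families. For a set $I$ of agents, put $H(I)=g(\mathbb 1_I)-g(\mathbf 0)$. Order each block $A$ as $i_1,\dots,i_r$, and define

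$$\theta_{i_k}=H(\{i_1,\dots,i_k\})-H(\{i_1,\dots,i_{k-1}\}).$$

Then $|\theta_i|\le1/8$. By (1), $H(I)\le\sum_{i\in I}\theta_i$ for $I\subseteq A$, with equality for $I=\emptyset$ and $I=A$. No group meets two blocks of one family, so $H$ is additive across the blocks of that family.

Let $N=\lceil(2rT/\nu)^\gamma\rceil\ge2$ and $\eta=1/(4N)$. Divide $[0,1/2]^d$ into $N^d$ equal cubes. For each block $A$ and each cube center $z$, draw an independent uniform sign $\sigma_{A,z}$. Use independent Bernoulli scores with $\mu_i(0,x)=1/2$, with $\mu_i(c,x)=0$ for $c\ge2$, and, for $i\in A$,

$$\mu_i(1,x)=\tfrac12-\theta_i+\sum_z\sigma_{A,z}\big(\eta-\|x-z\|_\infty\big)_+-\tfrac12\big(x^{(1)}-\tfrac12\big)_+ .$$

Here $x^{(1)}$ is the first coordinate. For agents in no block, omit $\theta_i$ and the sum. The nonconstant terms are nonzero on disjoint sets, so these functions are 1-Lipschitz. Their values lie in $[0,1]$.

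The assumption on $T$, together with $\nu r\le n$, gives $\nu N^d\le T$. For each family and each center $z$, schedule $\tau=\lfloor T/(\nu N^d)\rfloor$ rounds. In these rounds the agents of the family have context $z$, and all others have context $(1,\dots,1)$. The schedule fills at least $T/2$ rounds. In the remaining rounds, all contexts are $(1,\dots,1)$.

Consider a scheduled round. Resetting to $0$ a nonzero action outside the family, or any action $c\ge2$, gains at least $1/8$ in score and so does not reduce $F_t$. Consequently

$$F_t(\mathbf a)\le\frac n2+\eta\sum_A\sigma_{A,z}\,|\{i\in A:a_i=1\}|,$$

where $A$ ranges over the scheduled family. Equality holds when the blocks with positive sign play $1$ and everyone else plays $0$. Thus each $i\in A$ contributes regret at least $\eta$ whenever $\mathbb 1\{a_i=1\}\ne\mathbb 1\{\sigma_{A,z}=1\}$.

Flipping $\sigma_{A,z}$ changes only $r\tau$ entries of the full score table. Each is Bernoulli with mean in $[1/4,3/4]$, and its mean moves by $2\eta$. The total Kullback–Leibler divergence is at most $22\eta^2r\tau\le11/16$. By Pinsker's inequality, the total variation distance is below $3/5$, so each of the errors above has probability at least $1/5$. Averaging over the signs,

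$$Reg_T\ge\frac{Tbr\eta}{10}\ge\frac{Tbr}{80}\Big(\frac{\nu}{2rT}\Big)^\gamma\ge\frac{\kappa_d(G)\,T^{1-\gamma}}{110}.$$

Some choice of signs attains this bound. □

**Corollary 1.** *Fix $d$ and $K$. For $T\ge\max\{(n/J)^{d+3},(4^dn)^d\}$, the minimax regret is*

$$\tilde\Theta\big(\kappa_d(G)\,T^{(d+1)/(d+2)}\big),$$

*with or without full feedback. The hidden factors are polylogarithmic in $nT$ and do not depend on $G$ or $g$.*

Indeed, in this range $n(n/J)^{d+1}\le(nT)^{1-\gamma}\le\kappa_d(G)T^{1-\gamma}$.

## 6 Examples

Adding an edge can only destroy separated families, so it never increases $\kappa_d$. The following estimates quantify the effect. Let $\alpha$ be the independence number of $G$ and $\mathrm{tw}$ its treewidth.

**Proposition 1.**

1. $n^{1-\gamma}\le\kappa_d(G)\le n^{1-\gamma}\alpha^\gamma$.
2. $\kappa_d(G)\ge n/(16(\mathrm{tw}+1)^\gamma)$.
3. *If all degrees are at most $D$, then $\kappa_d(G)\ge n/(2(D+1)^{1-\gamma})$.*
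4. *If every two disjoint $k$-sets are joined by an edge, then $\kappa_d(G)\le\max\{n^{1-\gamma},\,n^\gamma(3k)^{1-\gamma}\}$.*

*Proof.* Since $\nu br\le n$, each term of (2) is at most $n^\gamma b^\gamma(br)^{1-2\gamma}$. Part 1 follows from $b\le\alpha$ and $br\le n$. In part 4, either $b=1$, or $\lfloor b/2\rfloor r<k$ and hence $br<3k$.

For part 3, greedily remove independent sets of size $b=\lceil n/(2D+2)\rceil$ until half the agents are used. This gives $\nu(b,1)\,b\ge n/2$.

For part 2, put $k=2(\mathrm{tw}+1)$. If $n<4k$, use part 1. Otherwise root an optimal tree decomposition. While more than $k$ agents remain, choose a lowest node whose subtree contains more than $k$ remaining agents. Delete its bag and set aside the other remaining agents of that subtree. At most $n/2$ agents are deleted in total, and the rest form components of size at most $k$. Merging components greedily gives at least $n/(8k)$ separated blocks of size in $[k,2k)$. Trim them to size $k$ and apply (2). □

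| Coordination structure | Order of $\kappa_d(G)$ |
|---|---|
| Bounded degree or bounded treewidth | $n$ |
| Disjoint groups of size $D$, or all windows of $D$ consecutive agents | $n/D^{\gamma}$ |
| Random graph with edge probability $D/n$, $D\ge\log n$ (up to logarithms) | $n^{1-\gamma}+n/D^{1-\gamma}$ |
| One group containing all agents | $n^{1-\gamma}$ |

For the third row, with high probability the degrees are $O(D)$, and a union bound shows that part 4 applies with $k=\lceil3n\ln n/D\rceil$. Thus a random graph of degree $n^{1/(d+1)}$ already matches the complete graph, up to logarithms. Both have regret $\tilde\Theta((nT)^{(d+1)/(d+2)})$, the rate of a single agent that learns one score function over $nT$ rounds.

Variable elimination enumerates at least $K^{\mathrm{tw}+1}$ local joint actions. If it takes time polynomial in $n$, then $\mathrm{tw}=O(\log n)$. Part 2 and Theorem 2 then force regret $\Omega(nT^{1-\gamma}/\log^\gamma n)$ on every learner.

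**Proposition 2.** *Let $G$ be complete, $K=2$, $n$ even and $T$ sufficiently large. The minimax regret is $\Omega(nT^{1-\gamma})$ in each of these cases:*

1. *The scores within a round may be dependent.*
2. *The scores are independent, but $g(\mathbf a)=-\frac18|\sum_ia_i-n/2|$, which violates (1).*

*Proof.* Repeat the proof of Theorem 2 with all agents at the scheduled center and $N=\lceil(8T)^\gamma\rceil$.

In the first case, use the single block $[n]$. Let action $1$ have score $\frac14-\theta_i+\frac12B_t$, where $B_t$ is a common Bernoulli variable with mean $\frac12+2\sigma_z\eta$.

In the second case, set $\theta_i=0$, pair the agents, and give partners opposite signs. Choosing each agent's better action then also maximizes $g$.

In both cases, each wrong action costs at least $\eta$, and flipping one sign has divergence at most $88\eta^2\tau\le11/16$. The regret is therefore at least $nT\eta/10$. □

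## 7 Conclusion

For additive independent scores and weak complementary couplings, the parameter $\kappa_d(G)$ determines the minimax regret on every coordination graph, up to logarithms when the number of actions is fixed. The loose couplings that favor variable elimination are statistically the hardest case. Tight couplings save up to a factor $n^{1/(d+2)}$, and the saving is attainable in polynomial time.

The upper and lower bounds differ by a factor $K$ besides the logarithms, and we have not optimized the burn-in or the running time. The analysis does not cover contexts chosen in response to past scores, or nonlinear aggregation such as the minimum used in the experiments of [1].
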